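\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Env}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Vfoll}{V^{\mathrm{foll}}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\CHint}{\CH_{\mathrm{int}}(Y)}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\indep}{\mathrel{\perp\mkern-9mu\perp}}
\newcommand{\given}{\,|\,}

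\title{A Short Proof that Stable Blankets Dominate Causal Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a prediction-intervention game, a leader publishes a predictor of a response $Y$, and a follower answers by changing mechanisms of a structural causal model. K\"uhne, Schur, and Peters showed that, against two classes of followers, the leader loses nothing by predicting from the stable blanket of $Y$ instead of its causal parents. They also gave conditions for the stable blanket to be worst-case optimal. We prove both theorems in their full generality from one observation: the stable blanket can be generated as a conversation between two parties with independent information, one of whom knows $Y$ while the other knows the environment. Conditioning on a conversation preserves independence. The proof works directly with the structural assignments and needs no d-separation, Markov property, or density.
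\end{abstract}

\section{Introduction}\label{sec:intro}

People who are scored by a predictor may react to it, and so change the distribution on which it is evaluated. \citet{ksp} model these reactions as interventions in a structural causal model (SCM), indexed by an environment variable $E$. Their main result on the resulting game \citep[Thm.~3]{ksp} compares two sets of covariates, the causal parents of the response $Y$ and the larger stable blanket. The substance of the proof is that the conditional law of $Y$ given the stable blanket does not depend on the environment. This note gives an elementary reason for that fact.

\paragraph{Example.}
With independent $E,\varepsilon_Y,\varepsilon_1,\dots,\varepsilon_4$, let
\[
Y\coloneqq\varepsilon_Y,\quad
X_1\coloneqq Y+\varepsilon_1,\quad
X_2\coloneqq g_2(E,X_1,\varepsilon_2),\quad
X_3\coloneqq X_2Y+\varepsilon_3,\quad
X_4\coloneqq g_4(E,Y,\varepsilon_4).
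\]
Here $Y$ has no parents, and its stable blanket consists of $X_1,X_2,X_3$. Give $(\varepsilon_Y,\varepsilon_1,\varepsilon_3)$ to Alice and $(E,\varepsilon_2,\varepsilon_4)$ to Bob. Alice computes $Y$ and announces $X_1$, Bob replies with $X_2$, and Alice replies with $X_3$. Each message is a function of the speaker's own information and the earlier messages. The two parties therefore stay independent given what has been said, and $Y\indep E\given(X_1,X_2,X_3)$. Neither party can compute the excluded covariate $X_4$, which needs both $Y$ and $E$. The general proof is the same.

\paragraph{Related work.}
The stable blanket is due to \citet{pfister}, who establish its invariance by d-separation, in models with densities. \citet{xiang} extends the graphical approach to hidden variables and cycles. The proof of \citet{ksp} checks, by a case analysis over colliders, that all paths from $E$ to $Y$ are blocked (their Lem.~19). It takes a further separation statement from \citep{pfister} and applies the global Markov property to both. Their worst-case theorem needs another path analysis, in a modified graph (their Lem.~21). There are two standard shortcuts. Moralizing an ancestral subgraph \citep{lauritzen} shortens the path analysis, but still rests on the global Markov property. Cancelling factors in a joint density, as in the classical formula for a node given its Markov blanket \citep{pearl}, requires a density. The game allows interventions that destroy densities, such as $X_2\coloneqq X_1$ above with $X_1$ continuous.

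The ingredients used here are known. In information theory it is standard that independent parties remain independent given an interactive communication \citep{maurer,ahlswede}; see \citep{tyagi} for general alphabets. Each single step is an instance of the weak union rule \citep{dawid,pearl}. Splitting the noise variables of an SCM into two groups has been used for discrete models by \citet{pearldechter} (see \citep{neal} for a correction in the cyclic case) and by \citet{heymann}, whose approach is the closest to ours. What we add is that the split can be read off from the definition of the stable blanket, and that this one split replaces all the separation arguments above. The final comparisons of risks and best responses are those of \citet{ksp}.

\paragraph{Contributions.}
(i) We show directly that, given the stable blanket, $Y$ is independent of everything Bob knows, and deduce the comparison with the causal parents (\S\ref{sec:invariant}).
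(ii) We obtain worst-case optimality from the same lemma, with no second separation argument (\S\ref{sec:worst}).

\section{Prediction-intervention games}\label{sec:setup}

We recall the setting of \citet{ksp}.

\paragraph{Notation.}
The covariates are $X=(X_1,\dots,X_d)\in\mathcal X$. The response $Y$ is real or binary, and predictions lie in $\mathcal A=\mathbb R$ or $\mathcal A=[0,1]$, respectively. We write $\PA$, $\CH$, $\DE$ for parents, children, and proper descendants, and set $X_Y\coloneqq Y$ and $X_E\coloneqq E$. All functions are measurable.

\paragraph{Follower's interventions.}
Let $\G$ be a directed acyclic graph on $\{1,\dots,d,Y,E\}$ in which $E$ has no parents and is not a parent of $Y$. The SCM is
\[
X_j\coloneqq g_j(X_{\PA(j)},\varepsilon_j),\qquad j\in\{1,\dots,d,Y\},
\]
where $E$ and all the $\varepsilon_j$ are jointly independent under $\P$. As in the definition of an SCM in \citep{bongers}, all variables take values in standard Borel spaces. Fixing $E$ at a value $e$ of its support $\Env$ gives the law $\P_e=\P(\cdot\given E=e)$, with expectation $\E_e$. By choosing $e$, the follower thus chooses the mechanisms of $\CH(E)$. This is the deployment model of \citep{ksp}: $\G$ contains all edges that the follower adds, and $\varepsilon_j$ includes all noise that the mechanism of $X_j$ uses in any environment.

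\paragraph{The leader's loss.}
A predictor $f\colon\mathcal X\to\mathcal A$ has risk $R_e(f)\coloneqq\E_e[\ell(Y,f(X))]$. The loss $\ell\ge0$ is consistent for the mean: if a law $F$ of the response has finite mean $m$ and $q\in\mathcal A$, then
\begin{equation}\label{eq:consistent}
\int\ell(y,m)\,F(dy)\le\int\ell(y,q)\,F(dy)
\end{equation}
whenever both sides are finite. We do not need strict consistency. As in \citep{ksp}, $Y$ is integrable under each $\P_e$, and the risks appearing in the results are finite.

\paragraph{The game.}
Given $f$, the follower maximizes a utility $\Vfoll_e(f)\in\mathbb R$. The set of best responses $\Env^*(f)\coloneqq\argmax_{e\in\Env}\Vfoll_e(f)$ is assumed nonempty, and the leader pays $\sup_{e\in\Env^*(f)}R_e(f)$.

\section{Strategies based on invariant sets}\label{sec:invariant}

\begin{definition}[{\citealp[Def.~1]{ksp}}]\label{def:invariant}
A set $I\subseteq\{1,\dots,d\}$ is \emph{invariant} if one conditional law of $Y$ given $X_I$ is valid under all $\P_e$. We denote its mean at $x_I$ by $f_I(x)$, setting $f_I(x)=0$ where there is no finite mean.
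\end{definition}

\citet{ksp} identify invariance with $Y\indep E\given X_I$, and we pass from $\P$ to $\P_e$ in the same way. This is immediate when $\P(E=e)>0$. For environments of probability zero it presupposes suitable versions of the conditional laws, which Appx.~\ref{app:versions} supplies.

\subsection{The causal parents}

Under each $\P_e$, the noise $\varepsilon_Y$ is independent of $X_{\PA(Y)}$. Given $X_{\PA(Y)}=x_{\PA(Y)}$, the response therefore has the law of $g_Y(x_{\PA(Y)},\varepsilon_Y)$, whatever $e$ is. Hence $\PA(Y)$ is invariant.

\subsection{The stable blanket is a conversation}

Let $\CHint\coloneqq\CH(Y)\cap\CH(E)$, and define
\[
D\coloneqq\CHint\cup\DE(\CHint),\qquad
N\coloneqq\{1,\dots,d\}\setminus D,\qquad
C\coloneqq\CH(Y)\setminus D.
\]
The nodes in $D$ are the forbidden descendants of \citep{ksp}. The \emph{stable blanket} is
\begin{equation}\label{eq:sb}
S=\SB(Y)\coloneqq\PA(Y)\cup C\cup\big(\PA(C)\setminus\{Y\}\big).
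\end{equation}
By construction, no edge leaves $D$, and no edge leads from $E$ into $C\cup\{Y\}$. In particular, $S\subseteq N$. We divide the randomness into two independent parts, Alice's and Bob's:
\[
U\coloneqq(\varepsilon_j)_{j\in C\cup\{Y\}},\qquad
W\coloneqq\big(E,(\varepsilon_j)_{j\in\{1,\dots,d\}\setminus C}\big).
\]

\begin{lemma}\label{lem:main}
The vector $X_N$ is a function of $(W,X_S)$, and $Y\indep W\given X_S$. Consequently, $S$ is invariant and, for all $e\in\Env$,
\begin{equation}\label{eq:key}
\E_e[Y\given W,X_S]=f_{\SB(Y)}(X).
\end{equation}
\end{lemma}

The proofs are in Appx.~\ref{app:proofs}. By \eqref{eq:key}, a leader who sees the stable blanket would gain nothing from learning all that Bob knows.

\begin{theorem}[Stable blanket versus parents; {\citealp[Thm.~3]{ksp}}]\label{thm:game}
Suppose that the follower's utility has one of the following forms:
\begin{enumerate}
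\item[(i)] $\Vfoll_e(f)=R_e(f)$ for all $e\in\Env$;
\item[(ii)] $\Vfoll_e(f)=\E_e[\alpha+\beta f(X)-c_e(X)]$ for all $e\in\Env$, where $\alpha,\beta\in\mathbb R$ and the costs $c_e\colon\mathcal X\to\mathbb R$ do not depend on $f$.
\end{enumerate}
Then
\[
\sup_{e\in\Env^*(f_{\SB(Y)})}R_e(f_{\SB(Y)})\le\sup_{e\in\Env^*(f_{\PA(Y)})}R_e(f_{\PA(Y)}).
\]
\end{theorem}

\section{Distribution generalization}\label{sec:worst}

Whatever the follower's utility, the leader pays at most $\sup_{e\in\Env}R_e(f)$. \citet{ksp} give two conditions under which the stable blanket minimizes this bound. The first builds on the confounding-removing interventions of \citet{christiansen}.

\begin{assumption}\label{as:one}
Each $e\in\Env$ has a counterpart $e'\in\Env$ such that $X_S$ has the same law under $\P_e$ and $\P_{e'}$, and $Y\indep X_D\given X_N$ under $\P_{e'}$.
\end{assumption}

\begin{assumption}\label{as:two}
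The graph satisfies $\CH(Y)\cap\DE(\CHint)\subseteq\CHint$. Moreover, each $e\in\Env$ has a counterpart $e'\in\Env$ that sets every $X_j$, $j\in\CHint$, to exogenous noise independent of all other noise, and keeps the remaining assignments of $e$.
\end{assumption}

Under Asm.~\ref{as:two}, Bob can compute every covariate in the environment $e'$ once the conversation is over. This is why Lem.~\ref{lem:main} also covers predictors that use $X_D$.

\begin{theorem}[Worst-case optimality; {\citealp[Thm.~5]{ksp}}]\label{thm:worst}
Under Asm.~\ref{as:one} or Asm.~\ref{as:two}, every $f\colon\mathcal X\to\mathcal A$ satisfies
\[
\sup_{e\in\Env}R_e(f)\ge\sup_{e\in\Env}R_e(f_{\SB(Y)}).
\]
\end{theorem}

\section{Discussion and future work}

Definition \eqref{eq:sb} lists the covariates that Alice must hear in order to evaluate her assignments, together with those that she announces. Read in this way, it gives the required independence with no need to translate the model into paths and back. Acyclicity provides the order in which the parties speak, and independent noise lets them start out independent. We have not examined whether the blankets of \citet{xiang} for hidden variables and cycles can be treated similarly.

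\appendix

\section{Proofs}\label{app:proofs}

We use conditional independence in Doob's form \citep[Thm.~8.9]{kallenberg}: the symmetric relation $A\indep B\given T$ holds if and only if each conditional probability $\P(B\in\cdot\given A,T)$ is almost surely a function of $T$.

We also use that conditional means minimize risk (as in \citealp[Lem.~18]{ksp}). For predictors $f,f^*$ and a $\sigma$-field $\F$,
\begin{equation}\label{eq:bayes}
\text{if $f(X)$ is $\F$-measurable and $f^*(X)=\E_e[Y\given\F]$, then $R_e(f^*)\le R_e(f)$.}
\end{equation}
To see this, apply \eqref{eq:consistent} to the conditional law of $Y$ given $\F$, with $m=f^*(X)$ and $q=f(X)$, and take expectations.

\subsection{Proof of Lem.~\ref{lem:main}}\label{app:main}

\begin{proof}
Fix a topological order of $\G$. Let $T_j$ be the tuple of all $X_i$, $i\in S$, that come strictly before the node $j$.
\begin{enumerate}
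\item[(a)] \emph{For $j\in C\cup\{Y\}$, the variable $X_j$ is a function of $(U,T_j)$.}
The noise $\varepsilon_j$ is part of $U$, and by \eqref{eq:sb} every parent of $j$ other than $Y$ occurs in $T_j$. This proves the claim first for $j=Y$, and then for $j\in C$.
\item[(b)] \emph{For $j\in N\setminus C$, the variable $X_j$ is a function of $(W,T_j)$.}
Such a node has no parent in $D\cup\{Y\}$. Both $\varepsilon_j$ and $E$ are part of $W$, parents in $C$ occur in $T_j$, and parents in $N\setminus C$ are covered by induction along the order.
\end{enumerate}
Since $C\subseteq S$, (b) shows that $X_N$ is a function of $(W,X_S)$.

Now start from $U\indep W$ and condition on the variables $X_j$, $j\in S$, in order. As $S\subseteq N$, each falls under (a) or (b). Suppose that $U\indep W\given T_j$. In case (a),
\[
\P(W\in\cdot\given U,T_j,X_j)=\P(W\in\cdot\given U,T_j)=\P(W\in\cdot\given T_j),
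\]
so $U\indep W\given(T_j,X_j)$. In case (b), exchange $U$ and $W$. We end with $U\indep W\given X_S$. By (a), $Y$ is a function of $(U,X_S)$, and hence $Y\indep W\given X_S$.

The conditional law of $Y$ given $(W,X_S)$ thus depends on $X_S$ alone. Since $E$ is part of $W$, conditioning on $E=e$ leaves this law unchanged (for $\P(E=e)=0$, take the version in Appx.~\ref{app:versions}). This gives invariance and \eqref{eq:key}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:game}}

\begin{proof}
Since $\PA(Y)\subseteq S$, \eqref{eq:key} and \eqref{eq:bayes} give $R_e(f_{\SB(Y)})\le R_e(f_{\PA(Y)})$ for every $e$. It remains to see that the two suprema can be taken over the same set. In case (i), best responses maximize the risk, so both can be taken over $\Env$. In case (ii), both predictors are conditional means of $Y$ under every $\P_e$, so
\[
\E_e[f_{\SB(Y)}(X)]=\E_e[Y]=\E_e[f_{\PA(Y)}(X)].
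\]
They give the follower the same utility in each environment, and so have the same best responses.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:worst}}

\begin{proof}
Fix $e$ and its counterpart $e'$. We claim that $(X_S,Y)$ has the same law in both environments, and that $\E_{e'}[Y\given X]=f_{\SB(Y)}(X)$.

Under Asm.~\ref{as:one}, the laws agree because the marginals of $X_S$ agree and $S$ is invariant. Further,
\[
\E_{e'}[Y\given X]=\E_{e'}[Y\given X_N]=f_{\SB(Y)}(X).
\]
The first equality is the assumed conditional independence. The second follows from \eqref{eq:key} by the tower property, as $\sigma(X_S)\subseteq\sigma(X_N)\subseteq\sigma(W,X_S)$.

Under Asm.~\ref{as:two}, the laws agree because only assignments in $D$ change and no edge leaves $D$. The graphical condition says that every child of $Y$ in $D$ belongs to $\CHint$. In $e'$, therefore, no assignment in $D$ uses $Y$, and evaluating these assignments in order expresses $X_D$ as a function of $(W,X_N)$. By Lem.~\ref{lem:main}, all of $X$ is then a function of $(W,X_S)$ under $\P_{e'}$. The claim again follows from \eqref{eq:key} by the tower property.

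In either case, \eqref{eq:bayes} with $\F=\sigma(X)$ gives
\[
\sup_{e''\in\Env}R_{e''}(f)\ge R_{e'}(f)\ge R_{e'}(f_{\SB(Y)})=R_e(f_{\SB(Y)}).
\]
Take the supremum over $e$.
\end{proof}

\section{Environments of probability zero}\label{app:versions}

In general, a conditional independence under $\P$ says something only about almost every environment, whether it comes from d-separation or from the argument above. The passage to every environment is built into Def.~1 of \citep{ksp}. For completeness, we justify it for the stable blanket. Nothing here is needed if all environments have positive probability.

We use the fact that conditional laws can be chosen measurably in a parameter (\citealp[Prop.~7.27]{bertsekas}; see also \citealp{forre}). Precisely, on standard Borel spaces, let $K$ be a probability kernel and $h$ a function. Then there is a probability kernel $K'$ such that, for every $t$, $K'(t,z,\cdot)$ is a conditional law of $u\sim K(t,\cdot)$ given $h(u,t)=z$.

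\begin{proposition}\label{prop:versions}
There is a probability kernel $L$ such that $L(X_S,\cdot)$ is a conditional law of $Y$ given $(W,X_S)$ under every $\P_e$, and hence also under $\P$.
\end{proposition}

\begin{proof}
We follow the induction of Appx.~\ref{app:main}. For each initial segment $T$ of $X_S$, we find a kernel $K$ such that $K(T,\cdot)$ is a conditional law of $U$ given $(W,T)$ under every $\P_e$. For empty $T$, take the law of $U$. Let $X_j$ be the next variable. In case (b), it is a function of $(W,T)$, and we keep $K$. In case (a), $X_j=h(U,T)$ with $h$ not depending on $e$, and we pass to $K'$. Indeed, for all $\varphi\ge0$,
\begin{align*}
\E_e[\varphi(W,T,X_j,U)]
&=\E_e\int\varphi\big(W,T,h(u,T),u\big)\,K(T,du)\\
&=\E_e\iint\varphi\big(W,T,h(u,T),v\big)\,K'\big(T,h(u,T),dv\big)\,K(T,du)\\
&=\E_e\int\varphi(W,T,X_j,v)\,K'(T,X_j,dv).
\end{align*}
The middle equality is the defining property of $K'$, and the other two use the induction hypothesis. Finally, (a) gives $Y=h_Y(U,X_S)$ with $h_Y$ not depending on $e$. With $K$ the kernel for $T=X_S$, let $L(s,\cdot)$ be the image of $K(s,\cdot)$ under $h_Y(\cdot,s)$.
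\end{proof}

\end{document}
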